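# Ball comparison of three sixth order methods: larger radii and cases of exact optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new local convergence theorem, in Banach spaces, for a family of three-step methods containing the three sixth order methods compared by Argyros and George. It needs only a center condition on the first derivative, and it also uses a two-point condition when one is available. For the method of their main theorem, the new radius is always strictly larger than theirs. It is the largest radius of an invariant convergence ball, over all Banach spaces, in two cases: under a center condition alone, and under center-Lipschitz and Lipschitz conditions with $L/L_0$ sufficiently large. For the three methods under Hölder conditions with any $L\ge L_0$, we find the exact leading term of the worst one-step error. For Lipschitz conditions with $L=L_0$, we enclose the three optimal radii and show that the third is strictly the smallest.

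**Keywords:** Jarratt-type methods; Banach space; local convergence; optimal radius.

**AMS Subject Classification:** 65J15, 65H10.

## 1. Introduction

We study the convergence balls of the methods

$$
\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\qquad T_n=F'(x_n)^{-1}F'(y_n),\\
z_n&=x_n-H(T_n)F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-G(T_n)F'(x_n)^{-1}F(z_n),
\end{aligned}\tag{1.1}
$$

where $H,G$ are real Laurent polynomials with $H(1)=G(1)=1$. They approximate a zero $\alpha$ of $F:\Omega\subset\mathcal E_1\to\mathcal E_2$, with $\mathcal E_1,\mathcal E_2$ real Banach spaces and $\Omega$ an open convex set. Three members of order six are the following.

| Method | $H(T)$ | $G(T)$ |
|---|---|---|
| M1 [5] | $-\frac12I+\frac98T^{-1}+\frac38T$ | $\frac{11}8I-\frac94T^{-1}+\frac{15}8T^{-2}$ |
| M2 [5] | $\frac58I+\frac38T^{-2}$ | as for M1 |
| M3 [6] | $\frac{23}8I-3T+\frac98T^2$ | $\frac52I-\frac32T$ |

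These are the methods of Argyros and George [1], with misprints corrected: a bracket in M1, and the factor $\frac23$ and the final $F(z_n)$ in M3.

The main theorem of [1] gives a convergence radius for M1 from a center modulus $\omega_0$, a two-point modulus $\omega$, and a bound $\omega_1$ on the derivative with $\omega_1(0)<3$. Later papers compare other methods in a similar way [7], or prove order six for Jarratt-type methods using derivatives up to the third [2, 3]. Those radii are sufficient ones, so comparing them does not decide which method has the larger ball. Optimal radii are known for Newton's method [4, 9, 10], and tight bounds for several Newton variants in one variable are given in [8]. We know of no published optimal radius for M1–M3.

**Example 1.1.** Let $F(x)=x-x^2/2$ and $\alpha=0$, so that $\omega_0(t)=\omega(t)=t$. The radius of [1] for M1 is below $0.19$. We shall obtain $0.47$ for every operator with these moduli, and $0.30$ from $\omega_0$ alone.

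We expand a whole iteration in two noncommuting operators and collect equal words before taking norms. This gives Theorem 2.1, in which $\omega_1$ is absent and $\omega$ is optional. We then construct an operator for which the estimates of all three substeps are equalities, and whose derivative obeys both prescribed constants $L_0$ and $L$, provided $L/L_0$ is large enough (Theorem 2.2). For smaller ratios we determine the leading term of the worst error (Theorem 2.3), but not the optimal radius.

Section 2 contains the convergence and optimality results, and Section 3 evaluates the radii.

## 2. Local convergence

We first define the scalar functions. Let $\omega_0:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $\omega_0(0)=0$, and put $\bar\omega_0(t)=\int_0^1\omega_0(\theta t)\,d\theta$. Let $\omega:[0,\infty)\to[0,\infty]$ be nondecreasing. The choice $\omega\equiv\infty$ means that there is no two-point condition.

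Fix $\lambda\in\{0,\frac13\}$. For $t>0$, let $\Psi_t$ be the set of continuous $\psi:[0,1]\to\mathbb R$ with

$$|\psi(\theta)|\le\omega_0(\theta t),\qquad|\psi(\theta)-\psi(\theta')|\le\omega(|\theta-\theta'|t).$$

Define the seminorm, of Kantorovich–Rubinstein type,

$$N_t(\xi,\eta)=\sup_{\psi\in\Psi_t}\Big\{\xi\big(\psi(1)-\psi(\lambda)\big)+\eta\Big(\int_0^1\psi-\psi(\lambda)\Big)\Big\}.$$

When $\omega_0(t)<1$, put

$$\mu=\frac1{1-\omega_0(\lambda t)},\qquad\nu=\frac{N_t(1,-1)}{1-\omega_0(t)},\qquad g_1(t)=\frac{1+2\nu}3,$$

$$
\begin{aligned}
a&=\mu\min\{\omega((1-\lambda)t),\ \omega_0(t)+\omega_0(\lambda t)\},\\
b&=\mu\min\{\omega((g_1-\lambda)t),\ \omega_0(g_1t)+\omega_0(\lambda t)\}.
\end{aligned}
$$

Call $t$ *admissible* if $\omega_0(t),a,b<1$.

Consider formal series $S=\sum_wS_ww$ over words $w$ in two noncommuting letters $\mathsf a,\mathsf b$. If $w$ has $i$ letters $\mathsf a$ and $j$ letters $\mathsf b$, let $\pi(w)=a^ib^j$. The series with $|S|:=\sum_w|S_w|\pi(w)<\infty$ form an algebra. For admissible $t$ it contains

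$$\mathsf a^*=(1-\mathsf a)^{-1},\quad\mathsf b^*=(1-\mathsf b)^{-1},\quad\tau=\mathsf a^*(1-\mathsf b),\quad\tau^{-1}=\mathsf b^*(1-\mathsf a),$$

and hence $K=H(\tau)\mathsf a^*$ and $W=G(\tau)\mathsf a^*$. Both $K$ and $W$ have constant term $1$. Writing $\widehat S=S(1-K)$, set

$$\langle S\rangle=\sum_w\pi(w)\Big[\mu N_t\big(\widehat S_{w\mathsf a},(SK)_w\big)+b\,|\widehat S_{w\mathsf b}|\Big],$$

$$g_2(t)=\langle1\rangle,\qquad g_3(t)=\langle1-W\rangle+\mu|W|\big(\omega_0(\lambda t)+\bar\omega_0(g_2t)\big)g_2.\tag{2.1}$$

The seminorm $\langle\cdot\rangle$ is countably subadditive, and $\langle w\rangle=\pi(w)g_2$ for each word $w$. Thus $\langle1-W\rangle\le(|W|-1)g_2$, and

$$g_3(t)\le g_2\big[\mu|W|\big(1+\bar\omega_0(g_2t)\big)-1\big].\tag{2.2}$$

The functions $a,b,g_i$ are nondecreasing. Small $t$ are admissible, and $(g_1,g_2,g_3)\to(\frac13,0,0)$ as $t\to0$. Therefore

$$R_\lambda=\sup\{t\text{ admissible}:\ g_i(t)<1,\ i=1,2,3\}>0.$$

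We use the following conditions (C).

**(c1)** $F$ is continuously Fréchet differentiable, $F(\alpha)=0$, and $F'(\alpha)$ has a bounded inverse.

**(c2)** $\|F'(\alpha)^{-1}(F'(x)-F'(\alpha))\|\le\omega_0(\|x-\alpha\|)$ on $\Omega$.

**(c3)** $\|F'(\alpha)^{-1}(F'(x)-F'(y))\|\le\omega(\|x-y\|)$ on $\Omega_0=\{x\in\Omega:\omega_0(\|x-\alpha\|)<1\}$.

Open balls are denoted by $U(\alpha,r)$.

**Theorem 2.1.** *Assume (C), $r\le R_\lambda$ and $U(\alpha,r)\subset\Omega$. For every $x_0\in U(\alpha,r)$, all points of (1.1) exist and lie in $U(\alpha,r)$, and $x_n\to\alpha$. If $t_n=\|x_n-\alpha\|>0$, then*

$$\|y_n-\alpha\|\le g_1(t_n)t_n,\quad\|z_n-\alpha\|\le g_2(t_n)t_n,\quad t_{n+1}\le g_3(t_n)t_n.\tag{2.3}$$

*There is no other zero $\alpha_1\in\Omega$ with $\bar\omega_0(\|\alpha_1-\alpha\|)<1$.*

**Proof.** Replacing $F$ by $F'(\alpha)^{-1}F(\alpha+\cdot)$, we may assume $\alpha=0$ and $F'(0)=I$. Let $0<t=\|x\|<r$, and write $y,z,x^+$ for the three substeps from $x$. By the Banach lemma, $F'(x)$ and $P=F'(\lambda x)$ are invertible, with inverses bounded by $1/(1-\omega_0(t))$ and $\mu$.

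For a functional $\varphi$ of norm one, the function $\psi(\theta)=\varphi(x-F'(\theta x)x)/t$ belongs to $\Psi_t$. Since $F(x)=\int_0^1F'(\theta x)x\,d\theta$, the Hahn–Banach theorem gives

$$\|\xi(P-F'(x))x+\eta(Px-F(x))\|\le tN_t(\xi,\eta).\tag{2.4}$$

In particular, $v=x-F'(x)^{-1}F(x)$ has norm at most $\nu t$. As $y=\frac13x+\frac23v$, we get $\|y\|\le g_1t$ and $\|y-\lambda x\|\le(g_1-\lambda)t$. Hence

$$A=I-P^{-1}F'(x),\qquad B=I-P^{-1}F'(y)$$

satisfy $\|A\|\le a<1$ and $\|B\|\le b<1$. So $F'(y)$ is invertible.

Substitute $A,B$ for $\mathsf a,\mathsf b$. A series $S$ becomes an operator of norm at most $|S|$, and $\tau$ becomes $F'(x)^{-1}F'(y)$. With $u=x-P^{-1}F(x)$ we have $z=(1-K)x+Ku$. Since $\widehat S$ has no constant term,

$$Sz=\sum_ww(A,B)\big[\widehat S_{w\mathsf a}Ax+(SK)_wu+\widehat S_{w\mathsf b}Bx\big].\tag{2.5}$$

By (2.4), $\|Sz\|\le\langle S\rangle t$. Taking $S=1$ gives $\|z\|\le g_2t$. Finally,

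$$x^+=(1-W)z+WP^{-1}(Pz-F(z)),\tag{2.6}$$

and (c2) gives $\|Pz-F(z)\|\le(\omega_0(\lambda t)+\bar\omega_0(\|z\|))\|z\|$. Thus $\|x^+\|\le g_3t$.

Induction yields (2.3) and $t_n\le g_3(t_0)^nt_0\to0$. Uniqueness is as in [1]: a zero $\alpha_1$ satisfies $\|\alpha_1\|=\|\alpha_1-F(\alpha_1)\|\le\bar\omega_0(\|\alpha_1\|)\|\alpha_1\|$. □

**Proposition 2.1.** *For M1, let $\widetilde R$ be the radius of [1, Theorem 2.1] for given $\omega_0,\omega,\omega_1$. Then $R_0>\widetilde R$.*

**Proof.** Let $\tilde g_i$ be the functions of [1]. We include in $\tilde g_3$ the factor $\tilde g_2$ that the proof in [1] provides, which can only increase $\widetilde R$. Put

$$\tilde a=\omega_0(t),\quad\tilde b=\omega_0(\tilde g_1t),\quad\tilde c=\omega_0(\tilde g_2t),\quad d=\tilde a+\tilde b,\quad m=\int_0^1\omega(\theta t)\,d\theta,$$

$$E=\frac{3d}{8(1-\tilde a)}\Big[\frac3{1-\tilde b}+\frac1{1-\tilde a}\Big],\qquad E'=\frac d{8(1-\tilde b)}\Big[\frac{15}{1-\tilde b}+\frac{11}{1-\tilde a}\Big].$$

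Necessarily $\omega_1\ge1$, so the definitions in [1] give

$$\tilde g_1\ge\frac{m+1/3}{1-\tilde a},\quad\tilde g_2\ge\frac m{1-\tilde a}+E,\quad\tilde g_3\ge\tilde g_2\Big[\frac{\tilde c+\tilde b}{(1-\tilde c)(1-\tilde b)}+E'\Big].$$

Let $0<t\le\widetilde R$ and $\lambda=0$. Then $E\le1$ and $\tilde b\le\tilde a$, so $E'\le\frac{13}6E\le\frac{13}6$. Moreover,

$$n:=\bar\omega_0(t)\le\tfrac13\tilde b+\tfrac23\tilde a\le\tfrac23d,\qquad n':=\bar\omega_0(\tilde g_2t)\le\min\{n,\tilde c\}.$$

First, $g_1\le\frac13+\frac{2m}{3(1-\tilde a)}<\tilde g_1$, so $a\le\tilde a$ and $b\le\tilde b$. Next,

$$
\begin{aligned}
K-\mathsf a^*&=\tfrac98(\mathsf b^*-\mathsf a^*)+\tfrac38\mathsf a^*(\mathsf a-\mathsf b)\mathsf a^*,\\
W-\mathsf b^*&=\tfrac{11}8(\mathsf a^*-\mathsf b^*)+\tfrac{15}8\mathsf b^*(\mathsf b-\mathsf a)\mathsf b^*.
\end{aligned}
$$

Collecting the words of length one gives $|K-\mathsf a^*|\le E-\frac34d$ and $|W-\mathsf b^*|\le E'-\frac{11}4d$. Split $K=\mathsf a^*+(K-\mathsf a^*)$ in $\langle1\rangle$ and use $N_t(\xi,\eta)\le a|\xi|+n|\eta|$. This gives

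$$g_2\le\frac m{1-\tilde a}+(1+n)\big(E-\tfrac34d\big)<\tilde g_2,$$

because $nE<\frac34d$. Since $n'E'<\frac{11}4d$, (2.2) gives

$$g_3\le\tilde g_2\Big[\frac{n'+\tilde b}{1-\tilde b}+(1+n')\big(E'-\tfrac{11}4d\big)\Big]<\tilde g_3.$$

The three intermediate bounds are continuous and are below $1$ at $\widetilde R$. The strict inequalities, and with them the bounds, persist slightly beyond $\widetilde R$. □

We turn to optimality. Let $R^{\rm opt}$ be the supremum of all $r$ with the following property: for all Banach spaces, all $F$ satisfying (C) with $U(\alpha,r)\subset\Omega$, and all $x_0\in U(\alpha,r)$, the points of (1.1) exist and stay in $U(\alpha,r)$, and $x_n\to\alpha$. By Theorem 2.1, $R^{\rm opt}\ge\max\{R_0,R_{1/3}\}$.

**Theorem 2.2.** *Let $\lambda=0$, and let $t$ be admissible with $g_1(t),g_2(t)\le2$.*

*(i) Suppose $\omega\equiv\infty$. There are operators satisfying (C) with $U(\alpha,3t)\subset\Omega$, and points with $\|x_0-\alpha\|=t$, for which the three estimates (2.3) at $n=0$ are simultaneously as close to equality as desired.*

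*(ii) For each $\delta>0$ there is $\kappa(\delta)$ with the following property. If $\omega_0(s)=L_0s$, $\omega(s)=Ls$, $L\ge\kappa(\delta)L_0$ and $L_0t\ge\delta$, then one such operator and point give equality in all three estimates.*

*Consequently, $R^{\rm opt}=R_0$ whenever $\omega\equiv\infty$. The same holds for $\omega_0(s)=L_0s$, $\omega(s)=Ls$ and $L\ge\kappa L_0$, where $\kappa$ depends only on $H$ and $G$.*

We choose extremal data first and interpolate them afterwards, as in performance estimation; see [8]. The following lemma changes one derivative without violating a pointwise bound. Put

$$\eta_\varepsilon(s)=\int_0^s(1-|\theta|/\varepsilon)_+\,d\theta,\qquad\text{so that}\qquad0\le\eta_\varepsilon'\le1,\quad|\eta_\varepsilon|\le\varepsilon(1-\eta_\varepsilon').\tag{2.7}$$

**Lemma 2.1.** *Let $f_0,f_1,\chi$ be real $C^1$ functions on an open set, with $0\le\chi\le1$, $\chi(p_0)=1$ and $\|f_0'(p)\|\le M(p)$. Let $\sigma,\varepsilon>0$, and suppose that wherever $\chi>0$,*

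$$\|f_0'\|\le M-\sigma,\qquad\|f_1'\|\le M,\qquad\varepsilon\|\chi'\|\le\sigma.$$

*Then $f=f_0+\chi\,\eta_\varepsilon\big(f_1-f_0-(f_1-f_0)(p_0)\big)$ satisfies $\|f'\|\le M$, $f(p_0)=f_0(p_0)$ and $f'(p_0)=f_1'(p_0)$. Where $\chi=0$, we have $f=f_0$ and $f'=f_0'$.*

**Proof.** We have $f'=(1-\chi\eta_\varepsilon')f_0'+\chi\eta_\varepsilon'f_1'+\eta_\varepsilon\chi'$. Where $\chi>0$, (2.7) bounds its norm by $M-\sigma(1-\chi\eta_\varepsilon')+\sigma(1-\eta_\varepsilon')\le M$. Where $\chi=0$, also $\chi'=0$. At $p_0$, use $\eta_\varepsilon(0)=0$ and $\eta_\varepsilon'(0)=1$. □

**Proof of Theorem 2.2.** We shall take $\kappa(\delta)\ge5$. In both cases $N_t$ is a norm, $a=\omega_0(t)=N_t(1,0)$ and $b=\omega_0(g_1t)$. In case (i), $N_t(\xi,\eta)=\omega_0(t)|\xi|+\bar\omega_0(t)|\eta|$.

*Step 1: extremal data.* Give $\mathbb R^4$, with basis $e_1,\dots,e_4$, the norm $N_t(\xi_1,\xi_2)+|\xi_3|+|\xi_4|$. Let $Y_0$ be the $\ell_1$-sum of copies of this space indexed by all words, and write $w\otimes e$ for the vector $e$ in copy $w$. On $X_0=\mathbb R\oplus_1Y_0$, with $e_0=(1,0)$, define

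$$
\begin{aligned}
Ae_0&=\emptyset\otimes e_1,&A(w\otimes e)&=a\,(\mathsf aw)\otimes e,\\
Be_0&=b\,\emptyset\otimes e_3,&B(w\otimes e)&=b\,(\mathsf bw)\otimes e.
\end{aligned}
$$

Then $\|A\|=a$ and $\|B\|=b$. Put

$$x=te_0,\quad u=t\,\emptyset\otimes e_2,\quad y=x-\tfrac23(I-A)^{-1}(x-u),\quad z=(1-K)x+Ku,$$

$$u'=\bar\omega_0(\|z\|)\|z\|\,\emptyset\otimes e_4,\qquad x^+=(1-W)z+Wu'.$$

Since $y=\frac t3e_0-\frac{2t}3\sum_{j\ge0}a^j\mathsf a^j\otimes(e_1-e_2)$, we have $\|y\|=g_1t$. The terms of (2.5) lie in distinct summands of $Y_0$, so $z\in Y_0$ and $\|Sz\|=\langle S\rangle t$. The vector $Wu'$ involves only $e_4$, which does not occur in $Sz$. Hence $\|z\|=g_2t$ and $\|x^+\|=g_3t$.

Embed $Y_0$ isometrically in a space $Y=\ell_\infty(\Gamma)$, and let $X=\mathbb R\oplus_1Y$. Applying Hahn–Banach in each coordinate, extend $A,B$ to operators $X\to Y$ with the same norms. Let

$$D=\{p=(s,h)\in X:\ |s|<3t,\ \|h\|<3t\}.$$

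It suffices to find real functions $f_\gamma$ on $D$, for $\gamma\in\Gamma$, such that $\|f_\gamma'(p)\|\le\omega_0(\|p\|)$ and

$$f_\gamma(0)=0,\quad f_\gamma(x)=u_\gamma,\quad f_\gamma(z)=u'_\gamma,\quad f_\gamma'(x)=A_\gamma,\quad f_\gamma'(y)=B_\gamma.\tag{2.8}$$

Their derivatives must have a common modulus of continuity, and in case (ii) must be $L$-Lipschitz. Then $F(p)=p-(0,(f_\gamma(p))_\gamma)$ is $C^1$, satisfies the inequalities in (C) throughout $D$, and generates $y,z,x^+$ from $x$.

Fix $\zeta\in Y^*$ of norm one with $\zeta(z)=\|z\|$.

*Step 2: case (i).* Perform Step 1 with $\vartheta\omega_0$ in place of $\omega_0$, where $0<\vartheta<1$. Put $\Phi(s)=\int_0^{|s|}\omega_0$. For suitable $|c_1|,|c_2|\le\vartheta$, the function

$$f_0(s,h)=c_1\Phi(s)+c_2\Phi(\zeta(h))$$

has the three values required in (2.8), and $\|f_0'(p)\|\le\vartheta\omega_0(\|p\|)$.

For $p_0=(s_0,h_0)\in\{x,y\}$, choose a norming functional $j$ of $p_0$. Take a smooth cutoff $\chi=\chi_1(s)\chi_2(j(p))$ with $\chi(p_0)=1$, supported where $|s-s_0|\le t/6$ and $\omega_0(|j(p)|)\ge\vartheta\omega_0(\|p_0\|)$. The two supports are disjoint and miss $0$ and $z$.

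Apply Lemma 2.1 at $x$ with $f_1=A_\gamma$, and at $y$ with $f_1=B_\gamma$. In each case take $M(p)=\omega_0(\|p\|)$ and $\sigma=(1-\vartheta)\vartheta\omega_0(\|p_0\|)$. This gives (2.8). The cutoffs and $\varepsilon$ do not depend on $\gamma$, so the derivatives have a common modulus of continuity. Letting $\vartheta\to1$ proves (i).

*Step 3: case (ii).* Write $f_\gamma(p)=L_0t^2f(p/t)$ and $\Lambda=L/L_0$, keeping the names $x,y,z$ for the rescaled points. We need $\|f'(p)\|\le\|p\|$ and $\operatorname{Lip}f'\le\Lambda$ for $|s|,\|h\|<3$. Now $x=(1,0)$ and $y=(\frac13,h_y)$. Since $\nu\ge L_0t/2$,

$$\rho:=\|h_y\|=\tfrac23\nu\ge\delta/3.$$

The dual unit ball of $N_t$ is the compact, convex, symmetric set $\{(\psi(1),\int_0^1\psi):\psi\in\Psi_t\}$. Therefore (2.8) takes the form

$$f(0)=0,\quad f(x)=\int_0^1\psi,\quad f'(x)=(\psi(1),\varphi),\quad f(z)=\tfrac c2\|z\|^2,\quad f'(y)=\beta.$$

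Here $|\psi(s)|\le s$, $\operatorname{Lip}\psi\le\Lambda$, $\|\varphi\|_{Y^*}\le1$, $|c|\le1$ and $\|\beta\|\le\|y\|$.

The function $\psi$ lies between

$$\max\{-s,\ \psi(1)-\Lambda(1-s)\}\quad\text{and}\quad\min\{s,\ \psi(1)+\Lambda(1-s)\}.$$

Both envelopes obey the same constraints and have the same value at $1$. As in [8], replace $\psi$ by their convex combination with the same integral. Since $\Lambda\ge5$, it is linear on $[0,\frac23]$, with slope in $[-1,1]$. Extend it by $0$ for $s<0$ and by $\psi(1)$ for $s>1$.

Fix a smooth $k:\mathbb R\to[0,1]$ with $k(0)=1$, $|k'|\le\frac16$ and $k(s)=k_0<1$ for $|s|\ge\frac16$. Put

$$f_0(s,h)=\int_0^s\psi+s\,\eta_3(\varphi(h))+\tfrac c2k(s)\zeta(h)^2.$$

This has all the required data except the derivative at $y$. Since $|\eta_3(\varphi(h))|\le\|h\|-\|h\|^2/6$,

$$|\partial_sf_0|\le\|p\|-\tfrac1{12}\|h\|^2,\qquad\|\partial_hf_0\|\le\|p\|-(1-k(s))\|h\|.\tag{2.9}$$

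The norm $\|f_0'\|$ is the larger of these two partial norms.

Let $j\in Y^*$ be a norming functional of $h_y$. Set $\chi=\chi_1(s)\chi_2(j(h)/\rho)$, where $\chi_1,\chi_2$ are fixed smooth cutoffs supported in $[\frac16,\frac12]$ and $[\frac12,2]$, with $\chi_1(\frac13)=\chi_2(1)=1$. Where $\chi>0$, we have $s\ge\frac16$ and $\|h\|\ge\delta/6$. There (2.9) gives

$$\|f_0'\|\le\|p\|-\sigma,\qquad\sigma=\min\{\delta^2/432,\ (1-k_0)\delta/6\}.$$

Take

$$f_1(p)=(s+j(h))\,\eta_{1/6}\big(\beta(p-y)/\|y\|\big).$$

Then $f_1'(y)=\beta$. Where $\chi>0$, (2.7) gives

$$\|f_1'\|\le\|p\|\eta_{1/6}'+\tfrac16(1-\eta_{1/6}')\le\|p\|.$$

Lemma 2.1, with $\varepsilon$ depending only on $\delta$, yields $f$ with all the required data and $\|f'(p)\|\le\|p\|$.

It remains to bound $\operatorname{Lip}f'$. On $s\le\frac23$, the functions $f_0,f_1,\chi$ and their first derivatives are bounded and Lipschitz with constants depending only on $\delta$, because $\psi$ is $1$-Lipschitz there. So $\operatorname{Lip}f'\le\kappa(\delta)$ on this part, for some $\kappa(\delta)\ge5$ independent of $\Lambda$ and $\gamma$.

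On $s\ge\frac23$ we have $f=f_0$, and

$$\partial_sf=\psi(s)+\eta_3(\varphi(h)),\qquad\partial_hf=s\,\eta_3'(\varphi(h))\varphi+ck_0\zeta(h)\zeta.$$

These are Lipschitz in the norm $|s|+\|h\|$, with constants $\Lambda$ and $2$. Splitting segments at $s=\frac23$ gives $\operatorname{Lip}f'\le\Lambda$ whenever $\Lambda\ge\kappa(\delta)$. This proves (ii).

*Step 4: the radius.* Suppose the inequalities in (C) hold throughout a domain containing $U(0,3t)$, and some substep from a point of norm $t$ has norm greater than $t$. For $c\ge1$, the operator $cF(\cdot/c)$ also satisfies (C). Given $r>t$, take $c$ slightly below $r/t$. The dilated domain contains $U(0,r)$, and the dilated step leaves this ball. Hence

$$R^{\rm opt}\le t.\tag{2.10}$$

In case (ii), let $\delta$ be the value of $R_0$ for $\omega_0(s)=s$ and $\omega\equiv\infty$, and put $\kappa=\kappa(\delta)$. The $g_i$ are monotone in $\omega$, so $L_0R_0\ge\delta$.

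We may assume $R_0<\infty$. In both cases the $g_i$ are continuous and strictly increasing, and $\nu\ge a/(2(1-a))$. Thus $b\le a<\frac23$ for $t<R_0$. It follows that every $t$ slightly above $R_0$ is admissible and satisfies $1<\max_ig_i(t)\le2$. Parts (i), (ii) and (2.10) give $R^{\rm opt}\le R_0$. □

The other choice, $\lambda=\frac13$, is exact to leading order near $\alpha$, with no largeness assumption on $L/L_0$.

**Theorem 2.3.** *Consider M1, M2 or M3 with $\lambda=\frac13$, $\omega_0(s)=L_0s^q$ and $\omega(s)=Ls^q$, where $0<q\le1$ and $L\ge L_0$. Put*

$$C_1=N_1(-\tfrac14,1),\qquad a_1=\min\{L(\tfrac23)^q,\ L_0(1+3^{-q})\},\qquad C_2=\tfrac12a_1+3^{-q}L_0.$$

*Then $g_3(t)=(C_1C_2+o(1))t^{2q}$ as $t\to0$. Moreover, there are operators $F_t$ on $(\mathbb R^2,\|\cdot\|_\infty)$ satisfying (C), and points with $\|x_0-\alpha\|=t$, such that*

$$\|x_1-\alpha\|=(C_1C_2+o(1))t^{1+2q}.$$

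**Proof.** All three methods have $K_{\mathsf a}=\frac14$ and $W_{\mathsf a}=-\frac12$. Also $N_t=t^qN_1$, $a=(a_1+o(1))t^q$ and $b=O(t^{q(1+q)})=o(t^q)$. Hence $g_2=(C_1+o(1))t^q$, and (2.2) gives $g_3\le(C_1C_2+o(1))t^{2q}$.

By Arzelà–Ascoli, some $\psi_1\in\Psi_1$ attains $C_1$. The function

$$\psi_2(\theta)=\max\{-L_0\theta^q,\ 3^{-q}L_0-L|\theta-\tfrac13|^q\}$$

belongs to $\Psi_1$, with $\psi_2(\frac13)=3^{-q}L_0$ and $\psi_2(1)=\psi_2(\frac13)-a_1$. Extend both functions by their endpoint values, and set

$$(F_t)_i(p)=p_i-t^q\int_0^{p_1}\psi_i(s/t)\,ds\quad(i=1,2),\qquad x=(t,0).$$

Conditions (C) hold. By (2.5), $z=u-\frac14Ax+o(t^{1+q})$, whose first coordinate is $(C_1+o(1))t^{1+q}$. By (2.6),

$$x^+=\tfrac12Az-(I-P)z+o(t^{1+2q}),$$

whose second coordinate is $-(C_1C_2+o(1))t^{1+2q}$. Together with (2.3), this proves both assertions. □

**Remark 2.1.** For $q=1$ and $L=L_0$, formula (3.1) below gives $C_1C_2=\frac{25}{216}L^2$. The estimates of [1] for M1 give $\frac{35}3L^2$ at best, about a hundred times more.

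## 3. Numerical examples

Put $\hat a=1/(1-a)$ and $\hat b=1/(1-b)$. Expanding $K$ and $W$ gives

$$
\begin{aligned}
\text{M1:}\quad&|K|=-\tfrac12\hat a+\tfrac98\hat b+\tfrac38(1+b)\hat a^2-\tfrac34b,\\
\text{M2:}\quad&|K|=\tfrac58\hat a+\tfrac38(1+a)\hat b^2-\tfrac34a,\\
\text{M3:}\quad&|K|=\tfrac{23}8\hat a-3(1+b)\hat a^2+\tfrac98(1+b)^2\hat a^3+\tfrac32b,\\
\text{M1, M2:}\quad&|W|=-\tfrac94\hat b+\tfrac{15}8(1+a)\hat b^2+\tfrac{11}8\hat a-\tfrac{11}4a,\\
\text{M3:}\quad&|W|=2-\tfrac52\hat a+\tfrac32(1+b)\hat a^2.
\end{aligned}
$$

**Example 3.1.** Let $\omega_0(t)=\omega(t)=Lt$, scaled so that $L=1$, and take $\lambda=\frac13$. Writing the expression that defines $N_t$ as an integral of $\psi'$, we get

$$N_t(\xi,\eta)=t\Big(\frac{|\eta|}{18}+\int_0^{2/3}|\xi+\eta s|\,ds\Big),\tag{3.1}$$

$$\mu=\frac3{3-t},\quad a=\frac{2t}{3-t},\quad b=\frac{t^2}{(1-t)(3-t)},\quad g_1=\frac1{3(1-t)}.$$

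Let $Z$ be the sum of $|K_w|\pi(w)$ over nonempty words with $K_wK_{w\mathsf a}\le0$. For M1, M2, M3 it equals, respectively,

$$\tfrac34b+\tfrac98b^2\hat b,\qquad\tfrac38(1+a)(\hat b^2-1),\qquad\tfrac34b.$$

All other nonempty words have $|K_{w\mathsf a}|\ge|K_w|$. Hence (3.1) yields

$$g_2=(1-\tfrac a4)(|K|-1)+\tfrac a{96}+\tfrac23aZ.$$

| Method | $t$ | $\lvert K\rvert$ | $\lvert W\rvert$ | $g_2$ | bound (2.2) |
|---|---|---|---|---|---|
| M1 | 0.470 | 1.5336 | 2.1585 | 0.5276 | 0.990 |
| M2 | 0.478 | 1.4794 | 2.2353 | 0.4986 | 0.985 |
| M3 | 0.420 | 1.6496 | 1.9797 | 0.6193 | 0.992 |

For $F(x)=x-x^2/2$, one iteration of M1, M2, M3 sends $0.61$, $0.70$, $0.466$ to about $0.684$, $0.733$, $-0.479$, respectively. By Theorem 2.1 and (2.10),

$$0.47\le LR^{\rm opt}_{\rm M1}\le0.61,\qquad0.478\le LR^{\rm opt}_{\rm M2}\le0.70,\qquad0.42\le LR^{\rm opt}_{\rm M3}\le0.466.$$

Thus M3 has strictly the smallest optimal ball. For M1, the function of [1] has $\tilde g_3(0.19)>1.17$ even with $\omega_1\equiv1$, so $L\widetilde R<0.19$.

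**Example 3.2.** Consider M1 with $\omega_0(t)=L_0t$, $\omega\equiv\infty$ and $\lambda=0$, scaled so that $L_0=1$. Then

$$a=t,\qquad g_1=\tfrac13+\tfrac t{1-t},\qquad b=g_1t,\qquad g_2=(1+\tfrac t2)|K|-1.$$

Each coefficient of $8(W-1)\cdot8(K-1)$ is a sum over the factorizations of a word $w$. Let $m_w$ be the smaller of its positive and negative totals, in absolute value. It vanishes outside the following list.

| $w$ | $m_w$ |
|---|---|
| $\mathsf a^k$, $k\ge3$ | $4(3k-4)$ |
| $\mathsf b^i\mathsf a^k$, $i,k\ge1$ | $\min\{(15i-3)(3k-1),\ 15(3k-4)_++(45i-54)_+\}$ |
| $\mathsf a^k\mathsf b$, $k\ge3$ | $\min\{78,\ 33(k-2)\}$ |
| $\mathsf a^k\mathsf b\mathsf a^l$, $k,l\ge1$ | $12$ |
| $\mathsf b^i\mathsf a^k\mathsf b\mathsf a^l$, $i,k\ge1$, $l\ge0$, $k+l\ge2$ | $36$ if $i=1<k$, otherwise $45$ |
| $\mathsf b^i\mathsf a\mathsf b^j\mathsf a^l$, $i\ge0$, $j\ge2$, $l\ge1$ | $30$ if $l=1$, otherwise $45$ |

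Put $Q=\sum_wm_w\pi(w)$. The corresponding sum for $8(W-1)\cdot8K$ is $Q'=Q+8a^2+a(24b+18b^2+3b^3)$. Formula (2.1) becomes

$$g_3=g_2\big[|W|(1+\tfrac12g_2t)-1\big]-\tfrac1{32}\big(Q+\tfrac t2Q'\big).$$

The values of $(g_2,Q,g_3)$ are about $(0.740,\,6.406,\,0.923)$ at $t=0.30$, and $(0.799,\,7.704,\,1.110)$ at $t=0.31$. Hence

$$0.30<L_0R^{\rm opt}=L_0R_0<0.31.$$

The cancellation between substeps matters here, since (2.2) alone gives $1.166$ at $t=0.30$. The lower bound $0.30/L_0$ holds for every $\omega$, whereas $\widetilde R\le4/(3L)$ when $\omega(t)=Lt$.

**Example 3.3.** For the system in [1, Example 3.1], $L_0=e-1<L=e^{1/(e-1)}$. The radius for M1 grows from $0.0837$ to at least $0.47/L>0.262$. For the integral equation in [1, Example 3.2], $L_0=7.5$, and the radius grows from $0.0160$ to at least $0.04$.

## 4. Conclusion

Expanding a complete iteration removes the hypothesis on $\omega_1$ from the main theorem of [1], makes the two-point condition optional, and strictly enlarges the ball. The resulting invariant ball is optimal over all Banach spaces under a center condition alone, and under Lipschitz conditions with $L\ge\kappa L_0$.

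The constant $\kappa$ supplied by the proof is large, and we have not computed it. The exact radius for $L_0\le L<\kappa L_0$ remains open, as does the comparison of M1 with M2 when $L=L_0$.
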